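# Sweep: Certified Generation Risks at Every Diversity Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

C-RAG (Kang et al., 2024) certifies a protocol that samples from a language model, rejects any sample too similar to one already kept, and stops after keeping $k$. The risk need not be monotone in the similarity threshold, and thresholds are selected from a finite grid. We ask: *1) how many different generation sets $M$ samples produce as the threshold varies, 2) whether all thresholds can be certified at once, and 3) how much calibration data is necessary.* For fixed $k$, the worst-case expected number of sets is $(1+o(1))(\ln M)^{k-1}/(k-1)!$. With no limit on $k$, it lies between $\Omega(M^{1.28})$ and $O(M^{13/9})$. The upper bound shows that the random greedy independent set has subquadratic total recourse under edge insertions. We then certify all thresholds simultaneously, and prove that finding a valid threshold with slack $\varepsilon$ takes $\Theta(\kappa\ln(e\ln M/\kappa)/\varepsilon^2)$ calibration examples, where $\kappa=\min\{k-1,\ln M\}$.

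## 1 Introduction

The constrained generation protocol of Kang et al. (2024) has three parameters: the number of retrieved examples, the generation set size $k$, and a diversity threshold $\lambda$. The first two are integers, so a Bonferroni correction suits them. The third is real, and its effect is irregular. Lowering it can remove one generation, which admits a second, which removes a third.

With $M$ samples, about $M^2/2$ pairwise similarities can each change the output. If the samples were ordered by an adversary, nearly all of them could do so, even for $k=3$. But the samples are independent, so their order is random. This leads us to ask:

*How many different generation sets does the protocol really produce? What does it cost to certify every threshold?*

We study Sweep, which draws the samples once for each calibration prompt and replays the protocol at all thresholds. We show that:

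- (a) the expected number of distinct generation sets can replace the grid size in the risk guarantee (Prop. 1);
- (b) for fixed $k$, this number is polylogarithmic in $M$, and we find its exact leading term (Thm. 1);
- (c) for unrestricted $k$, its worst case is polynomially above $M$ and polynomially below $M^2$ (Thm. 2);
- (d) the resulting calibration size is optimal up to absolute constants, for every $k$ (Thm. 3).

The upper bounds assume nothing about the language model, the retriever, or the embedding dimension.

## 2 Related work

**Conformal risk control** for non-monotone losses commonly tests a finite set of parameters (Angelopoulos et al., 2021). Quach et al. (2023) calibrate a similarity rejection rule in this way, as does C-RAG. Aldirawi et al. (2026) bound the excess risk through the logarithm of the grid size. Angelopoulos (2026) gives guarantees through stability, and discretizes general bounded losses. We remove the grid for the diversity threshold and determine the cost of doing so.

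**Data-driven algorithm design** bounds the pseudo-dimension of a one-parameter family by the logarithm of its largest number of pieces (Gupta and Roughgarden, 2017). Here that argument gives $O(\ln M/\varepsilon^2)$ calibration examples, the best earlier bound we know. For fixed $k$, we replace $\ln M$ by $\ln\ln M$ and show that no method does better.

**Random greedy independent sets** are what the protocol computes. Censor-Hillel et al. (2016) prove that one edge or vertex update changes such a set in at most one vertex in expectation. Summing gives $O(M^2)$ changes over a sequence of insertions. We know of no earlier subquadratic upper bound, or polynomially superlinear lower bound, for this total.

## 3 Preliminaries

Let $\mathrm{kl}(a,b)$ be the Bernoulli relative entropy, and put $\mathrm{kl}^{-1}(x;a)=\max\{b\ge a:\mathrm{kl}(a,b)\le x\}$. This is nondecreasing in $a$. We use three standard inequalities.

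- **Hoeffding.** If $\bar X$ averages $n$ i.i.d. variables in $[0,1]$, then $\mathbb E\bar X\le \mathrm{kl}^{-1}(x/n;\bar X)$ with probability at least $1-e^{-x}$.
- **McDiarmid.** Suppose each of $n$ independent inputs affects a function by at most $1/n$. The function exceeds its mean by more than $\sqrt{x/(2n)}$ with probability at most $e^{-x}$.
- **Fano.** Suppose $T$ laws each have relative entropy at most $d$ from a common law. Identifying each with probability $0.9$ from $n$ samples requires $0.9\ln T\le nd+\ln2$.

## 4 Conformal generation risks at all thresholds

### 4.1 Problem setup

Let $s$ be a symmetric similarity on a finite output space. Given a retrieval-augmented prompt, the model draws $y_1,\dots,y_M$ i.i.d. from some law $p$. The protocol scans them in order. It accepts $y_i$ if fewer than $k$ samples have been accepted and $s(y_i,y)\le\lambda$ for every accepted $y$. Write $A_\lambda$ for the set of accepted indices.

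This is Algorithm 1 of Kang et al. with a budget of $M$ model calls. Without a budget, its rejection loop need not terminate.

A loss in $[0,1]$ compares the generation set with the reference text. Let $R(\lambda)$ be its expectation over the data and the draws. Let $\hat R(\lambda)$ be its average over $n$ i.i.d. calibration pairs. Each pair has its own $M$ draws, shared by all thresholds.

**Definition 1 (sweep number).** $S(k,M)$ is the supremum of $\mathbb E\,|\{A_\lambda:\lambda\in\mathbb R\}|$ over output spaces, similarities, and laws $p$.

### 4.2 Risk guarantee without a grid

**Proposition 1 (risk guarantee at all thresholds).** Let $\bar S\ge S(k,M)$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $\lambda\in\mathbb R$:
$$R(\lambda)\le \mathrm{kl}^{-1}\Big(\frac{\ln(n\bar S/\delta)}{n};\hat R(\lambda)\Big)+\frac1n,\tag{1}$$
$$R(\lambda)\le \hat R(\lambda)+\sqrt{\frac{\ln(\bar S/\delta)}{2n}}+\frac7{\sqrt n}.\tag{2}$$

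*Remark.* (R1) Only the expected number of sets enters, so rare runs with many changes do no harm. (R2) The two integer parameters can be handled by splitting $\delta$. (R3) Applying (2) to one minus the loss gives the reverse inequality. The proof is in App. C.

## 5 Theoretical analysis of the sweep number

### 5.1 Analysis setup

Join two samples when their similarity exceeds $\lambda$. Lowering $\lambda$ gives a nested sequence of graphs $G_1\subseteq\dots\subseteq G_T$. For a vertex order, the *greedy set* $I(G)$ accepts each vertex that has no earlier accepted neighbor. The protocol outputs its first $k$ vertices.

Let $F(k,m)$ be the largest expected number of distinct outputs over nested sequences on $m$ vertices. The sequence is fixed first, and one uniformly random order is used throughout. Lem. 1 in App. B transfers bounds between $F$ and $S$.

### 5.2 A fixed number of generations gives polylogarithmically many sets

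**Theorem 1 (sweep number for fixed $k$).** With $H_m=\sum_{i\le m}1/i$, all $k$ and $M$ satisfy
$$S(k,M)\le\sum_{l=0}^{k-1}\binom{k-1}{l}\frac{H_{M-1}^{\,l}}{l!}.\tag{3}$$
For fixed $k$ and $M\to\infty$,
$$S(k,M)=(1+o(1))\frac{(\ln M)^{k-1}}{(k-1)!}.$$

*Remark.* (R1) For $k=3$ and $M=1000$, there are at most 44 sets on average. (R2) The random order is essential. Fix the order $1,\dots,M$. For $i=2,3,\dots$, insert the edges $ij$ for $j>i$ in increasing order, and then the edge $1i$. Every triple $\{1,i,j\}$ is output, which gives 498,501 triples when $M=1000$. The proof of the theorem is in App. D.

### 5.3 Unlimited generations give superlinearly but subquadratically many sets

**Theorem 2 (total recourse under insertions).** Let $G_1\subseteq\dots\subseteq G_T$ be any fixed sequence, and let $d_v$ be the degree of $v$ in $G_T$. Under a uniformly random order,
$$\sum_{t=2}^T\mathbb E\,|I(G_t)\triangle I(G_{t-1})|\le 520\sum_v(d_v+1)^{4/9}.\tag{4}$$
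Consequently $S(k,M)=O(M^{13/9})$, uniformly in $k$. In the other direction, $S(M,M)=\Omega(M^{1.28})$.

*Remark.* (R1) Building a graph of average degree $d\ge1$ costs $O(d^{-5/9})$ changes per edge, compared with the bound of one from Censor-Hillel et al. (R2) Reversing time gives the same result for deletions. (R3) The proof, in App. E, finds a quantity that increases with every new edge: the expected sum of the vertices' removal times, each raised to the power $-4/9$.

## 6 Sweep uses the optimal amount of calibration data

A method might hope to find one valid threshold more cheaply than by certifying them all. We show that it cannot.

**Definition 2 (calibration size).** Let $n^*(k,M,\varepsilon)$ be the least $n$ with the following property. For every model, similarity, loss, interval $\Lambda$, and level $\alpha$, some rule maps $n$ calibration pairs to $\hat\lambda\in\Lambda$ so that
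$$\min_{\lambda\in\Lambda}R(\lambda)\le\alpha-\varepsilon\quad\Longrightarrow\quad\mathbb P[R(\hat\lambda)\le\alpha]\ge0.9$$
for every data distribution. The rule may be randomized and may know the model exactly.

**Theorem 3 (optimal calibration size).** Put $\kappa=\min\{k-1,\ln M\}$ and $\Psi=\kappa\ln(e\ln M/\kappa)$. There are absolute constants $c,C,M_0>0$ such that, for all $k\ge2$, $M\ge M_0$, and $0<\varepsilon\le1/32$,
$$c\,\Psi/\varepsilon^2\le n^*(k,M,\varepsilon)\le C\,\Psi/\varepsilon^2.$$

*Remark.* (R1) While $k$ is small, each extra generation costs about $\ln\ln M/\varepsilon^2$ examples. The total levels off at order $\ln M/\varepsilon^2$ once $k$ reaches $\ln M$. (R2) No calibration size works for all budgets, even when $k=2$. (R3) The lower bound uses cosine similarity and scores a set by its best member, as C-RAG's risk does. The proof is in App. F.

## 7 Conclusion

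The diversity threshold can be certified without a grid. Because the samples arrive in random order, the protocol produces far fewer sets than its pairwise similarities allow. The logarithm of this number determines the calibration cost up to constants.

# Appendices

## A Discussion of limitations and future work

We do not determine the exponent of $S(M,M)$ between $1.28$ and $13/9$. This gap does not affect Thm. 3. The lower bounds use constructed models and high-dimensional embeddings, and the constant $M_0$ is large. We report no experiments, and real models may have much smaller sweep numbers.

## B Reduction to graphs

**Lemma 1.**

(a) Along a nested sequence, an output that has changed never returns.

(b) $S(k,M)\le F(k,M)\le M^2$.

(c) For every nested sequence there are a cosine similarity on its vertices and an interval of thresholds below 1 that produce exactly its graphs.

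(d) If $m\ge2$ and $M\ge3m\ln m$, then $S(k,M)\ge F(k,m)-1$.

*Proof.* (a) If an output stays independent after edges are added, induction along the scan shows that every decision is unchanged. So a changed output contains an edge from then on.

(b) Given the multiset of draws, their order is uniform. A nested sequence on $M$ vertices has at most $\binom M2+1$ distinct graphs.

(c) Let $B_{uv}$ count the indices $t$ with $uv\in G_t$, and put $B_{uu}=0$. For small $\eta<1/T$, the matrix $\mathrm{Id}+\eta B$ is a Gram matrix of unit vectors. Thresholds in $[\eta(T-t),\eta(T-t+1))$ produce $G_t$.

(d) Use (c) with $p$ uniform. Repeated draws are rejected, and first appearances are uniformly ordered. Some vertex is missed with probability at most $me^{-M/m}\le m^{-2}$, which loses at most $m^2$ outputs. ∎

## C Proof of Proposition 1

*Proof sketch.* We group thresholds by the probability that the output changes between them, and use chaining with brackets (Ossiander, 1987).

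*Proof.* Since $s$ takes finitely many values, finitely many thresholds $\lambda_0>\dots>\lambda_J$ represent all cases. Put
$$c_j=\sum_{i=1}^j\mathbb P[A_{\lambda_i}\ne A_{\lambda_{i-1}}].$$
Lem. 1(a), averaged over prompts, gives $c_J\le\bar S-1$.

A *cell of width $w$* is a nonempty set $\{\lambda_j:aw\le c_j<(a+1)w\}$ with $a$ an integer. The output varies within such a cell with probability at most $w$. Let $\ell_C$ be the minimum loss over a cell $C$.

For (1), take $w=1/n$, which gives at most $n\bar S$ cells. If $\lambda\in C$, then $R(\lambda)\le\mathbb E\ell_C+1/n$, and the empirical mean of $\ell_C$ is at most $\hat R(\lambda)$. Apply Hoeffding's inequality to each cell and take a union bound.

For (2), fix a cell $C_0$ of width 1. For $\lambda\in C_0$, let $C_i$ be its cell of width $2^{-i}$. The loss at $\lambda$ almost surely equals $\ell_{C_0}+\sum_{i\ge0}D_i$, where $D_i=\ell_{C_{i+1}}-\ell_{C_i}$. Here $D_i\ge0$ and $\mathbb ED_i^2\le2^{-i}$, and there are at most $2^{i+1}$ choices of $D_i$.

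Any bounded $D\ge0$ satisfies $\mathbb Ee^{\theta(\mathbb ED-D)}\le e^{\theta^2\mathbb ED^2/2}$ for $\theta\ge0$. The sub-Gaussian maximal inequality therefore gives
$$\mathbb E\max_{\lambda\in C_0}\big(R(\lambda)-\hat R(\lambda)\big)\le\sum_{i\ge0}\sqrt{\frac{2^{1-i}(i+1)\ln2}{n}}<\frac7{\sqrt n}.$$
Apply McDiarmid's inequality to this maximum, and take a union bound over the at most $\bar S$ cells of width 1. ∎

## D Proof of Theorem 1

*Proof sketch.* As candidates become unavailable, the earliest remaining one changes only at a record of the random order. We iterate this classical record count.

*Proof.* A *pool* is a nested graph sequence whose vertices also expire permanently, on a fixed schedule. Its output is the first $j$ greedy choices among the unexpired vertices. Let $P_j(m)$ be the largest expected number of distinct outputs of a pool on $m$ vertices. Then $P_0(m)=P_j(0)=1$, and $P_j$ is nondecreasing. Conditioning on the first vertex, and letting its neighbors expire, gives $F(k,M)\le P_{k-1}(M-1)$.

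**Upper bound.** Label the vertices so that the unexpired set is always a prefix $\{u_1,\dots,u_a\}$. Call $b$ a *record* if $u_b$ precedes $u_1,\dots,u_{b-1}$ in the random order. This has probability $1/b$.

For $a\ge1$, let $b$ be the least record above $a$, or $m+1$ if there is none. The first choice is then the earliest vertex $z$ among $u_1,\dots,u_{b-1}$.

Now fix $b$. Condition on $z$ and, if $b\le m$, on $b$ being a record. The other $b-2$ vertices of this prefix remain uniformly ordered. The remaining choices are the output of the pool on these vertices in which a vertex also expires when joined to $z$. Hence
$$P_j(m)\le P_{j-1}(m)+\sum_{b=1}^m\frac{P_{j-1}(b-1)}b,$$
where the term $b=1$ counts the empty output.

Let $e_l(m)$ be the $l$-th elementary symmetric polynomial in $1,\frac12,\dots,\frac1m$. Since $e_{l+1}(m)=\sum_{b\le m}e_l(b-1)/b$, induction gives $P_j(m)\le\sum_l\binom jl e_l(m)$. Finally, $e_l(m)\le H_m^l/l!$, which proves (3).

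**Lower bound.** We show by induction on $j$ that $P_j(m)\ge(1-o(1))(\ln m)^j/j!$.

Fix $\eta>0$. Block $i$ consists of a clique $Q_i$ of size $b_i=\lceil(1+\eta)^i\rceil$ and a pool $W_i$ attaining $P_{j-1}(\lfloor\eta b_i\rfloor)$. Join different blocks completely. With $m$ vertices we can form $N\sim\ln m/\ln(1+\eta)$ blocks.

Process the blocks from largest to smallest. In block $i$, play the sequence of $W_i$, replacing each expiry by edges to all of $Q_i$. Then let the whole block expire.

The earliest vertex of blocks $1,\dots,i$ lies in $Q_i$ with probability tending to $\eta/(1+\eta)^2$. This event is independent of the order within $W_i$. When it occurs, the outputs during block $i$ consist of that vertex and an output of $W_i$. Different blocks give different first vertices, so
$$P_j(m)\ge(1-o(1))\frac{\eta}{(1+\eta)^2}\sum_{i\le N}\frac{(i\ln(1+\eta))^{j-1}}{(j-1)!}=\frac{(1-o(1))\,\eta}{(1+\eta)^2\ln(1+\eta)}\cdot\frac{(\ln m)^j}{j!}.$$
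Letting $\eta\to0$ completes the induction.

Replacing all expiries by edges to a clique of size $\lceil m/\eta\rceil$ gives $F(k,m+\lceil m/\eta\rceil)\ge P_{k-1}(m)/(1+\eta)$. Apply Lem. 1(d) with $m=\lfloor M/\ln^2M\rfloor$, and again let $\eta\to0$. ∎

## E Proof of Theorem 2

### E.1 Upper bound

*Proof sketch.* A new edge shortens the life of one endpoint, but may lengthen the lives of other vertices. We weight lifetimes so that the first effect is larger, by a margin that pays for the changes.

Give the vertices independent rate-one exponential clocks. When a live vertex rings, accept it, and remove it together with its live neighbors. This produces the greedy set in a uniformly random order. Let $\tau_w$ be the removal time of $w$.

Fix $\gamma=4/9$ and $f(y)=y^{-\gamma}$, and define
$$\Phi(G)=\mathbb E\sum_wf(\tau_w).$$
Write $\Phi_x(U)$ and $I(U)$ for the potential and accepted set of the process started at time $x$ with live set $U$. Runs being compared always share their clocks.

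**Lemma 2 (removing a vertex).** For $v\in U$ and $x>0$,
$$\mathbb E\,|I(U)\triangle I(U-v)|\le1,\qquad 0\le\Phi_x(U)-\Phi_x(U-v)\le2\,\mathbb Ef(\tau_v)\le2f(x),$$
where $\tau_v$ refers to the run on $U$.

The first inequality is due to Censor-Hillel et al. One induction proves both.

*Proof.* Induct on $|U|$. Before $\tau=\tau_v$, the two runs agree away from $v$. Condition on $\tau$ and on the history strictly before it. If $v$ has $d$ live neighbors, the ring at $\tau$ is uniform among these and $v$.

If a neighbor rings, the runs coincide afterwards. The accepted sets agree, and the potentials differ by $f(\tau)$.

If $v$ rings, the second run has a live set $U'$ with $|U'|<|U|$, and the first has $U'\setminus N(v)$. Remove the $d$ neighbors one at a time and apply the induction hypothesis. The expected symmetric difference is at most $1+d$. The expected potential difference is
$$f(\tau)+d f(\tau)-\big[\Phi_\tau(U')-\Phi_\tau(U'\setminus N(v))\big],$$
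and the bracket lies in $[0,2df(\tau)]$.

The second case has probability $1/(d+1)$. Averaging gives a symmetric difference of at most 1 and a potential difference in $[0,2f(\tau)]$. ∎

**Lemma 3 (inserting an edge).** If $G'$ is $G$ with a new edge $uv$, then
$$\Phi(G')-\Phi(G)\ge c_\gamma\,\mathbb E\,|I(G')\triangle I(G)|,\qquad c_\gamma=\frac{\gamma}{1-\gamma}-0.6^\gamma>0.0031.$$

*Proof.* **Step 1: coupling.** All removal times below refer to $G$. Let $B_u$ be the event that $u$ is accepted while $v$ is live, and define $B_v$ symmetrically. Outside these disjoint events, the runs coincide. On $B_u$, they differ at time $\tau_u$ only in that $G'$ also removes $v$. The strong Markov property and Lem. 2 give
$$\Phi(G')-\Phi(G)\ge\mathbb E\big[\mathbf 1_{B_u}(f(\tau_u)-2f(\tau_v))\big]+\mathbb E\big[\mathbf 1_{B_v}(f(\tau_v)-2f(\tau_u))\big],$$
$$\mathbb E\,|I(G')\triangle I(G)|\le\mathbb P(B_u)+\mathbb P(B_v).$$

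**Step 2: three independent lifetimes.** Let $W$ be the vertices outside the closed neighborhoods $N[u]\cup N[v]$ in $G$. Run the process on $G[W]$ alone. Call the ring of a vertex outside $W$ *effective* if this run has not yet accepted any of its neighbors. Let $\zeta_u,\zeta_v,\zeta_c$ be the first effective rings in
$$N[u]\setminus N(v),\qquad N[v]\setminus N(u),\qquad N(u)\cap N(v),$$
respectively, and let $\zeta$ be their minimum.

Given the clocks in $W$, these three times are independent. Their hazard rates $h_u,h_v,h_c$ count the vertices not yet blocked by the run on $W$, so they are nonincreasing. Also $h_u,h_v\ge1$. Thus $\zeta$ has a nonincreasing hazard $h=h_u+h_v+h_c\ge2$.

Until $\zeta$, the run on $G$ accepts exactly the vertices accepted on $G[W]$. Hence $B_u$ occurs exactly when $u$ rings at time $\zeta$. In that case $N(u)$ is removed and $W$ is unaffected, so $\tau_v=\zeta_v$.

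The density of the clock of $u$ at $y$ equals its probability of exceeding $y$. Integrating over that clock gives
$$\mathbb E[\mathbf 1_{B_u}g(\tau_u,\tau_v)]=\mathbb E\int_0^\zeta g(y,\zeta_v)\,dy$$
for nonnegative $g$. Using this identity and its mirror image in Step 1,
$$\Phi(G')-\Phi(G)\ge2\,\mathbb E\Big[\frac{\zeta^{1-\gamma}}{1-\gamma}-\zeta f(\zeta_u)-\zeta f(\zeta_v)\Big],\qquad\mathbb E\,|I(G')\triangle I(G)|\le2\,\mathbb E\zeta.\tag{5}$$

**Step 3: the later lifetime.** In this step, condition on the clocks in $W$. Since $h$ is nonincreasing and $\zeta$ has density $h(y)\mathbb P(\zeta>y)$,
$$\mathbb E[\zeta^{2-\gamma}h(\zeta)]\le(2-\gamma)\,\mathbb E\int_0^\zeta y^{1-\gamma}h(y)\,dy=(2-\gamma)\,\mathbb E\zeta^{1-\gamma}.\tag{6}$$
As $h\ge2$, this gives $\mathbb E\zeta^{2-\gamma}\le\mathbb E\zeta^{1-\gamma}$. The inequality $\zeta\le(1-\gamma)\zeta^{1-\gamma}+\gamma\zeta^{2-\gamma}$ then gives
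$$\mathbb E\zeta\le\mathbb E\zeta^{1-\gamma}.\tag{7}$$

Put $\zeta^*=\max\{\zeta_u,\zeta_v\}$. Condition on $\zeta=y$ and on which time attains the minimum. Then $\zeta^*-y$ stochastically dominates an exponential variable of rate $h'$. Here $h'$ is $h_v(y)$, $h_u(y)$, or $\min\{h_u(y),h_v(y)\}$, according as the minimum is $\zeta_u$, $\zeta_v$, or $\zeta_c$. Averaging over the three cases,
$$\mathbb E[h'\mid\zeta=y]=\frac{2h_uh_v+h_c\min\{h_u,h_v\}}{h}\le\frac{h(y)}2.$$

Let $q(z)=\int_0^\infty(z/(z+t))^\gamma e^{-t}dt$, which is increasing and concave. Apply Jensen's inequality first given $\zeta$, and then under the law weighted by $\zeta^{1-\gamma}$. With (6), this yields
$$\mathbb E\big[\zeta^{1-\gamma}(\zeta/\zeta^*)^\gamma\big]\le\mathbb E\big[\zeta^{1-\gamma}q(\zeta h(\zeta)/2)\big]\le q(1)\,\mathbb E\zeta^{1-\gamma}.$$
Since $\int_0^\infty e^{-t}(1+t)^{-1}dt=0.596\ldots$, Jensen's inequality also gives $q(1)\le0.6^\gamma$.

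Finally, $\zeta f(\zeta_u)+\zeta f(\zeta_v)\le\zeta^{1-\gamma}(1+(\zeta/\zeta^*)^\gamma)$. Average over the clocks in $W$. By (5) and (7),
$$\Phi(G')-\Phi(G)\ge2c_\gamma\mathbb E\zeta^{1-\gamma}\ge2c_\gamma\mathbb E\zeta\ge c_\gamma\mathbb E\,|I(G')\triangle I(G)|.\qquad∎$$

To prove (4), insert the edges one at a time and sum Lem. 3. The total is at most $\Phi(G_T)/c_\gamma$. A vertex cannot be removed before the first ring in its closed neighborhood, so
$$\Phi(G_T)\le\Gamma(5/9)\sum_v(d_v+1)^{4/9}.$$
Since $\Gamma(5/9)<1.61$, this proves (4). The output with cap $k$ is determined by the greedy set and the order, so Lem. 1(b) gives $S(k,M)\le1+520M^{13/9}$. ∎

### E.2 Lower bound

We build a complete bipartite graph by subdividing its two sides alternately, as in a Z-order traversal. Put $K=64$ and $\beta=K^2-1$. For sets $Z_i,Z_{i-1}$ of sizes $K^i,K^{i-1}$, define $\mathrm{Fill}(Z_i,Z_{i-1})$ as follows.

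- If $i=1$, insert all edges between the two sets in one step.
- If $i\ge2$, cut $Z_i$ into $K^2$ strips of size $K^{i-2}$. For each strip $Z_{i-2}$ in turn, call $\mathrm{Fill}(Z_{i-1},Z_{i-2})$.

Run $\mathrm{Fill}(Z_\ell,Z_{\ell-1})$ from the empty graph. A step is indexed by digits $x_\ell,\dots,x_2\in\{0,\dots,\beta\}$, where $x_i$ counts the completed strips of the current $Z_i$.

Let $E_i$ be the union of these completed strips, and let $L_i$ be the union of the strips not yet started. Put $L_1=Z_1$. All these sets and $Z_0$ are disjoint. Just before the step, the edges are exactly those between $E_i$ and $Z_{i-1}$, for $2\le i\le\ell$. In particular, every edge meets $E=\bigcup_iE_i$.

Let $\mathcal E_i$ be the event that every vertex of $E_i$ is preceded by a vertex of $L_{i-1}$. These events concern disjoint sets, so they are independent.

If they all hold, no vertex of $E$ is accepted. Otherwise, let $z\in E_i$ be the first one accepted, and let $w\in L_{i-1}$ precede it. All neighbors of $w$ lie in $E$, so $w$ is accepted. But $w$ is adjacent to $z$, a contradiction. Hence all of $Z_1\cup Z_0$ is accepted, and the step changes the output.

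Comparing set sizes gives
$$\mathbb P(\mathcal E_2)\ge\frac{\beta}{\beta+Kx_2},\qquad\mathbb P(\mathcal E_i)\ge\frac{\beta-x_{i-1}}{\beta+Kx_i}\quad(i\ge3).$$
Multiply these bounds and sum over the digits. The expected number of changes is at least $\rho^{\ell-1}$, where
$$\rho=\sum_{x=0}^\beta\frac{\beta-x}{\beta+Kx}\ge\beta\int_0^1\frac{1-t}{1+Kt}\,dt=\frac\beta K\Big[\Big(1+\frac1K\Big)\ln(1+K)-1\Big]>207.$$
The graph has at most $2\cdot64^\ell$ vertices, and $\log_{64}207>1.282$. Lem. 1(a) and (d) give $S(M,M)=\Omega((M/\ln M)^{1.282})=\Omega(M^{1.28})$. ∎

## F Proof of Theorem 3

### F.1 Upper bound

If $k-1\le\ln M$, then (3) and $H_{M-1}\le2\ln M$ give
$$S(k,M)\le2^\kappa(2\ln M)^\kappa/\kappa!\le(4e\ln M/\kappa)^\kappa.$$
Otherwise use $S(k,M)\le M^2$. In both cases $\ln S(k,M)\le3\Psi$, and $\Psi\ge1$.

Choose $\hat\lambda$ to minimize $\hat R$ over $\Lambda$. Apply (2) in both directions with $\delta=0.05$. With probability at least $0.9$, the excess risk is $O(\sqrt{\Psi/n})$. ∎

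### F.2 Lower bound

*Proof sketch.* Many changes alone would not suffice, since they might average out in $R$. We make each of many thresholds select its own prescribed generation with high probability. The construction performs a search in the tree of the classical egg-dropping puzzle, and spare generations correct its mistakes.

**Lemma 4 (thresholds that select prescribed generations).** For $k\ge2$ and $M\ge M_0$, there are a law $p$, graphs $G_1\subseteq\dots\subseteq G_T$, and outputs $z_1,\dots,z_T$ forming a clique in $G_1$, such that:

- $T\ge12$ and $\ln T\ge c'\Psi$, for an absolute constant $c'>0$;
- on $G_t$, the protocol accepts $z_t$ with probability at least $3/4$;
- on $G_t$, it accepts none of $z_1,\dots,z_T$ with probability at most $1/32$.

*Proof.* **Construction.** Set
$$r=32,\qquad L=\Big\lfloor\frac{\ln M}{13\ln r}\Big\rfloor\ge12,\qquad D=\min\{k-2,L\},\qquad a=\lceil D/2\rceil.$$
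Let $\Sigma$ be the binary tree of words over {left, right} with length below $L$ and at most $a-1$ lefts. If $D=0$, let $\Sigma$ contain only the empty word. Then $\binom La\le|\Sigma|\le2^L$. Order $\Sigma$ so that each node lies above its left subtree and below its right subtree. Identify $\{1,\dots,T\}$ with $\Sigma\times\{1,\dots,L\}$ in lexicographic order.

Let $p$ be proportional to the following weights:

- one *root*, of weight $r$;
- *guides* $(l,\sigma)$ for $1\le l\le D$ and $\sigma\in\Sigma$, of weight $r^{-l}w(\sigma)$, where $w(\sigma)=r^{-|\sigma|}$;
- *targets* $z_{(\sigma,j)}$, of weight $r^{-3L-j}$.

The weights other than the root's sum to less than 1. Every graph has the following edges:

- any two targets are adjacent;
- two guides are nonadjacent exactly when one has both a larger level $l$ and a smaller word $\sigma$;
- $z_{(\sigma',j)}$ is adjacent to $(l,\sigma)$ exactly when $\sigma'>\sigma$.

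For $t=(\sigma_t,j_t)$, the graph $G_t$ also joins the root to all guides with $\sigma<\sigma_t$ and to all targets before $z_t$.

**Size.** Put $x=a+1$. Then $T\ge L\binom La\ge(L/x)^x$ and $\min\{k,L\}/2\le x\le2L/3$. Since $L$ has order $\ln M$, it follows that $\ln T$ is at least a constant times $x\ln(e\ln M/x)$. This function is increasing and concave on $[0,\ln M]$ and vanishes at 0. As $x$ is at least a constant times $\kappa$, we obtain $\ln T\ge c'\Psi$.

**Budget.** The smallest probability is $p_{\min}\ge r^{-4L-2}$. The expected time to see every output is at most $\sum_y1/p(y)\le p_{\min}^{-2}\le M/r$. So all outputs appear within the budget, except with probability at most $1/r$. Independent sets have at most $D+2\le k$ elements, so the protocol then returns a maximal independent set.

Every maximal independent set contains a target. Indeed, an independent set without targets can be extended by $z_t$ if it contains the root, and by $z_1$ otherwise. This proves the last assertion of the lemma.

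**The search.** Fix $t$ and allow unlimited draws. The first draw is the root, except with probability at most $1/r$. Assume this, and for now ignore draws of targets.

Call the accepted guide $(l^*,\sigma^*)$ of largest level the *frontier*, starting from $(0,\infty)$. The next frontier is drawn, with weights $r^{-l}w(\sigma)$, from
$$\{l:l^*<l\le D\}\times\{\sigma:\sigma_t\le\sigma<\sigma^*\}.$$
The search stops when this set is empty. It *succeeds* if $\sigma^*=\sigma_t$, or if $D=0$.

Suppose $D\ge1$. The words follow a decreasing Markov chain. Continue this chain, regardless of levels, until it reaches $\sigma_t$ after $\nu$ steps. The level increments are geometric variables conditioned not to overshoot $D$. They can therefore be coupled below i.i.d. geometric variables $g_i\ge1$ of mean $r/(r-1)$, independent of the words. The search succeeds if $\sum_{i\le\nu}g_i\le D$.

By considering its first entry into $[\sigma_t,\sigma]$, the chain visits $\sigma$ with probability $w(\sigma)/w([\sigma_t,\sigma])$. At most $a$ prefixes $\pi$ of $\sigma_t$ satisfy $\pi\ge\sigma_t$, counting $\sigma_t$ itself. Every other $\sigma>\sigma_t$ lies in the right subtree of such a $\pi$, and is visited with probability at most $w(\sigma)/w(\pi)$. The number $X$ of visits to these other words thus satisfies
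$$\mathbb EX\le a\sum_{i\ge1}2^{i-1}r^{-i}=\frac a{r-2}.$$

Since $\nu\le a+X$, we also have $\mathbb E\sum_{i\le\nu}(g_i-1)=\mathbb E\nu/(r-1)\le a/(r-2)$. Failure requires
$$X+\sum_{i\le\nu}(g_i-1)\ge D-a+1\ge a.$$
By Markov's inequality, it has probability at most $2/(r-2)$.

**The target.** The frontier moves at most $L$ times. Each guide has weight at least $r^{-2L}$, while the targets have total weight at most $2^Lr^{-3L}$. So a target is drawn before the search stops with probability at most $L2^Lr^{-L}\le1/r$.

After a successful search, the acceptable targets are exactly $z_{(\sigma_t,j)}$ with $j\ge j_t$. Later guides do not block them. The first of these to be drawn is $z_t$, except with probability at most $1/r$.

Including the budget, the failure probabilities sum to at most $4/r+2/(r-2)<1/4$. ∎

*Proof of the lower bound.* Use a single prompt, and realize Lem. 4 by a cosine similarity on an interval $\Lambda$, using Lem. 1(c). The reference encodes a vector $Y\in\{0,1\}^T$. The generation $z_t$ has loss $Y_t$, every other generation has loss 1, and a set has the minimum loss of its members.

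Let $Q_{tt'}$ be the probability of accepting $z_{t'}$ on $G_t$, and put $b=\mathbf 1-Q\mathbf 1$. At most one target is accepted. So if $Y$ has independent bits with mean vector $\theta$, the vector of risks is $Q\theta+b$.

Lem. 4 gives $\|\mathrm{Id}-Q\|_\infty\le1/2$, and hence $\|Q^{-1}\|_\infty\le2$. It also gives $\|b\|_\infty\le1/32$. The vector
$$\theta^0=\tfrac12\mathbf 1-\tfrac12Q^{-1}b$$
therefore has entries within $1/32$ of $1/2$, and it makes every risk exactly $1/2$.

Obtain $\theta^t$ by lowering coordinate $t$ of $\theta^0$ by $4\varepsilon$. Under $\theta^t$, the risk is at most $1/2-3\varepsilon$ on $G_t$, and at least $1/2-\varepsilon$ on every other graph. With $\alpha=1/2-2\varepsilon$, a successful rule must identify $t$.

The relative entropy of one reference under $\theta^t$ from $\theta^0$ is at most $16\varepsilon^2/(\theta^0_t(1-\theta^0_t))\le86\varepsilon^2$. Model draws carry no information about $t$. Fano's inequality gives
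$$0.9\ln T\le86n\varepsilon^2+\ln2.$$
Since $T\ge12$ and $\ln T\ge c'\Psi$, we conclude that $n\ge c\Psi/\varepsilon^2$. ∎
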